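# Lower Bounds for the Particle Filter Error: A Sharp Dimension-Free Constant for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a particle filter is the sum of a Monte Carlo term and the error of the exact conditional mean. With $m$ particles and under moment conditions, the first term is asymptotically normal with covariance $\Sigma/m$. The second has covariance $P$, the posterior covariance. We prove that if the posterior is log-concave and resampling is multinomial, then $\det\Sigma>e^{-2}\det P$ in every dimension and for every choice of proposals. In the same setting, and without assuming a central limit theorem, an asymptotic confidence region of fixed shape has more than $1/e$ times the volume obtained from $m$ exact posterior draws. Two models with independent states show that no better dimension-free constants are possible. The proof builds on Letwin's variance inequality for quadratic forms.

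## I. INTRODUCTION

This paper asks how small the error covariance of the multivariate particle filter (PF) can be made by choosing the proposals. For log-concave posteriors and multinomial resampling, we find the best dimension-free lower bound on its determinant.

The PF [2] estimates the conditional mean $\mu=E[x_T\mid z_{1:T}]$ of a state $x_T\in\mathbb R^n$ by a weighted average $\hat x_T$ of $m$ particles. Liu, Wei and Spall [1] base their error analysis on the decomposition

$$\hat x_T-x_T=(\hat x_T-\mu)+(\mu-x_T).\tag{1}$$

They study the normal limit $N(0,\Sigma)$ of $\sqrt m(\hat x_T-\mu)$, with general proposals and multinomial resampling at each step. Earlier central limit theorems appear in [3]–[5]. Given the data, the second term of (1) has covariance $P=\operatorname{Cov}(x_T\mid z_{1:T})$.

Exact independent draws from the posterior $\pi$ would give $\Sigma=P$, and importance sampling can do better. For a scalar state, the optimal self-normalized proposal is proportional to $|x-\mu|\pi(x)$ and gives variance $(E|x_T-\mu|)^2$ [8]. Ref. [9] surveys this formula and its versions for vectors. For a Laplace posterior the variance is halved. A lower bound obtained one direction at a time can therefore give no more than $\det\Sigma\ge2^{-n}\det P$, which leaves room for a gain exponential in $n$. The sample size bounds of [6], [7] do not settle the matter, since they measure the mismatch of a given proposal.

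We show that, for log-concave posteriors, the gain over all directions together is bounded:

$$\det\Sigma>e^{-2}\det P.$$

The constant is sharp as $n\to\infty$. Both numerical examples of [1] have log-concave posteriors when started from a log-concave law.

The reason for the bound is the thin-shell property. Weighting by $|x-\mu|$ helps only if this distance varies, and for a log-concave law with identity covariance it is nearly constant. Ref. [10] proved the thin-shell conjecture, Ref. [11] found the sharp constant for the variance of the squared norm, and Ref. [12] extended that inequality to all quadratic forms. The result of [12], a recent preprint, is the one deep input to our proof.

The closest geometric work is that of Brazitikos and Milman [14]. Using the Gaussian tilts of [13], they prove

$$\Pr(|Y|\le\sqrt n-s)\le\exp\{-\tfrac14s^2(1+O(s/\sqrt n))\}$$

for isotropic log-concave $Y$, together with an anisotropic variant. Our Lemma 2 is an estimate of the same kind and shares their idea of applying a thin-shell inequality to tilted laws. We need it without an error term, for every dimension and every quadratic form, so we prove it in full.

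Section II gives the setting. Section III states the theorems and derives the lower bound from four lemmas. Section IV proves sharpness, Section V discusses the limits of the result, and the appendix proves the lemmas.

## II. PROBLEM STATEMENT AND PARTICLE FILTER

### A. Discrete-Time State-Space Model

Let $\{x_k\}$ be a Markov chain in $\mathbb R^n$ with transition densities $p_k(x_k\mid x_{k-1})$, where $p_1(x_1\mid x_0)$ stands for the initial density. The measurements have densities $p_k(z_k\mid x_k)$. We fix $T$ and $z_{1:T}$, and all probabilities below are conditional on $z_{1:T}$. The path posteriors are

$$\pi_k(x_{1:k})=Z_k^{-1}\prod_{l=1}^kp_l(x_l\mid x_{l-1})\,p_l(z_l\mid x_l),$$

where $Z_0=1$ and we assume $0<Z_k<\infty$. Let $\pi$ be the law of $x_T$ under $\pi_T$, with mean $\mu$ and covariance $P$.

Our assumption on the model is that $\pi$ has a log-concave density. By Prékopa's theorem [15], this holds whenever each factor above is log-concave jointly in the states. That covers linear models with log-concave noise, including uniform noise. It also covers the stochastic volatility example of [1], whose log-likelihood $-\frac12\sum_j(x_j+z_j^2e^{-x_j})+\text{const}$ is concave.

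### B. Particle Filter

At step $k$, the PF selects $m$ paths independently from the previous sample, with probabilities proportional to their weights. It extends each path by a draw from a proposal $q_k(\cdot\mid x_{1:k-1})$. The extended path $\tilde x^i_{1:k}$ receives the weight $\alpha_k(\tilde x^i_{1:k})$, where

$$\alpha_k(x_{1:k})=\frac{p_k(x_k\mid x_{k-1})\,p_k(z_k\mid x_k)}{q_k(x_k\mid x_{1:k-1})}.$$

The proposal may depend on all the data. It must be positive almost everywhere that the numerator is positive. If all weights vanish at some step, the later weights are set to zero.

We use only two properties of this algorithm.

**Definition.** A filter is *admissible* if, for each $m$, its output is

$$\hat x_T=\frac{\sum_{i=1}^mW_iX_i}{\sum_{i=1}^mW_i},\qquad (X_i,W_i)\in\mathbb R^n\times[0,\infty),$$

and the following conditions hold.

- **(A1)** The pairs $(X_i,W_i)$ are i.i.d. conditionally on some $\sigma$-field $\mathcal F_m$.
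- **(A2)** For every continuous $\varphi$ of at most linear growth, $m^{-1}\sum_iW_i\varphi(X_i)\xrightarrow{p}\pi(\varphi)$.

The output is arbitrary when the denominator vanishes.

**Proposition 1:** The PF above is admissible for every choice of proposals, with $X_i=\tilde x_T^i$ and $W_i=\alpha_T(\tilde x^i_{1:T})Z_{T-1}/Z_T$.

This is the standard law of large numbers, and the appendix recalls its proof. The definition also allows look-ahead resampling weights, and proposals that depend on $m$ and on all earlier particles, provided that (A2) holds.

### C. Notation

Write $e_m=\sqrt m(\hat x_T-\mu)$, and let $G$ be a standard normal vector in $\mathbb R^n$. A vector is *isotropic* if it has mean zero and identity covariance. For $\beta\in(0,1)$, let

$$\mathcal E_\beta=\{v:v^\top P^{-1}v\le\chi^2_{n,\beta}\},$$

where $\chi^2_{n,\beta}$ is the $\beta$-quantile of $|G|^2$. This is the smallest asymptotic level-$\beta$ region for $e_m$ under exact posterior sampling. Finally, define

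$$g(a)=\frac{\Gamma(a+1/2)^2}{a\,\Gamma(a)^2},\qquad c_n=g(n/8)^n.$$

## III. MATHEMATICAL ANALYSIS

### A. Theorem Statement

**Theorem 1:** Suppose that $\pi$ has a log-concave density on $\mathbb R^n$ and that the filter is admissible.

(i) If $K$ is a fixed compact set and $\limsup_m\Pr(e_m\in K)\ge\beta\in(0,1)$, then

$$\operatorname{vol}K\ge\sqrt{c_n}\,\operatorname{vol}\mathcal E_\beta>e^{-1}\operatorname{vol}\mathcal E_\beta.$$

(ii) The total error satisfies

$$\liminf_{m\to\infty}m\left(E|\hat x_T-x_T|^2-\operatorname{tr}P\right)\ge\operatorname{tr}P-2\,\frac{\operatorname{tr}(P^2)}{\operatorname{tr}P}.$$

(iii) If $e_m\xrightarrow{\rm dist}N(0,\Sigma)$, then

$$\det\Sigma\ge c_n\det P>e^{-2}\det P.$$

Moreover, any $r$ of the eigenvalues $\sigma_1,\dots,\sigma_n$ of $P^{-1}\Sigma$ have product at least $c_r$, and

$$\sum_{j=1}^n(1-\sigma_j)_+<2.$$

The last inequality says that the relative variance saved, summed over all directions, is less than the variance of two coordinates. Parts (i) and (ii) assume neither finite variance of the weights nor a limit law.

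**Theorem 2:** Fix $T\ge1$. There are linear models with log-concave posteriors, one in each dimension $n$, with the following property. For every observation record, the PF of Sec. II.B with suitable proposals satisfies $e_m\xrightarrow{\rm dist}N(0,\Sigma)$, and

$$\det\Sigma/\det P\to e^{-2}\qquad\text{as }n\to\infty.$$

None of the constants $e^{-1}$, $e^{-2}$ and $2$ in Theorem 1 can be replaced by a better constant independent of $n$.

### B. Estimator

We first describe the estimator that will approach the bounds. Suppose that the states are independent over time and that $\pi$ has all moments. Take $q_k$ to be the posterior density of $x_k$ for $k<T$. At the last step take

$$q_T(x)=|x-\mu|\pi(x)/b,\qquad b=E|x_T-\mu|.$$

Then the $X_i$ are i.i.d. with density $q_T$, and $W_i=b/|X_i-\mu|$ has mean one. The vectors $W_i(X_i-\mu)$ have mean zero and length $b$. The classical limit theorems and Slutsky's lemma give

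$$e_m\xrightarrow{\rm dist}N(0,\Sigma),\qquad\operatorname{tr}\Sigma=b^2.\tag{2}$$

The harmonic mean is at most the arithmetic mean, so $(m^{-1}\sum_iW_i)^{-1}\le m^{-1}\sum_i|X_i-\mu|/b$. By Cauchy–Schwarz, $E|e_m|^4$ is then bounded, and hence $E|e_m|^2\to b^2$.

Suppose also that $P=s^2I$. Put $Y=(x_T-\mu)/s$ and $v_n=\operatorname{Var}|Y|$. Then $b^2=s^2(n-v_n)$, and the arithmetic-geometric mean inequality gives

$$\operatorname{tr}(P^{-1}\Sigma)=n-v_n,\qquad\frac{\det\Sigma}{\det P}\le\left(1-\frac{v_n}{n}\right)^n\le e^{-v_n}.\tag{3}$$

Finally, let the coordinates of $Y$ be i.i.d., with a law that does not depend on $n$ and has fourth moment $\kappa$. By the delta method, $|Y|-\sqrt n$ converges in distribution to $N(0,(\kappa-1)/4)$. Fatou's lemma, applied to $(|Y|-|Y'|)^2/2$ with $Y'$ an independent copy, yields

$$\liminf_{n\to\infty}v_n\ge(\kappa-1)/4.\tag{4}$$

### C. Proof for Theorem 1

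We use the following inequality of Letwin [12, Theorem 1.2], written here after a linear change of variables. If $Y$ is a centered log-concave vector with nonsingular covariance $C$, and $M$ is symmetric, then

$$\operatorname{Var}(Y^\top MY)\le8\operatorname{tr}(MCMC).\tag{5}$$

The first three lemmas turn (5) into a lower bound for the mean of a Euclidean norm. All four lemmas are proved in the appendix.

**Lemma 1:** Let $Y$ be centered, with bounded support, covariance $C$ and density $e^{-V(y)-y^\top\Theta y}$, where $V$ is convex with values in $(-\infty,\infty]$ and $\Theta\succ0$. For every symmetric $M$ and every vector $v$,

$$\operatorname{Var}(Y^\top MY+v^\top Y)\le8\operatorname{tr}(MCMC)+\tfrac12v^\top\Theta^{-1}v.$$

**Lemma 2:** Let $X$ have a log-concave density with covariance $P$. For every $\Theta\succeq0$ and $c\in\mathbb R^n$,

$$E\,e^{-(X-c)^\top\Theta(X-c)}\le\det(I+8\Theta P)^{-1/8}.$$

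**Lemma 3:** We have $c_n>e^{-2}$ for all $n$. If $X$ has a log-concave density with mean $\mu$ and covariance $P$, then for every invertible matrix $A$,

$$\big(E|A(X-\mu)|\big)^2\ge n\big(c_n\det(APA^\top)\big)^{1/n}.\tag{6}$$

In addition,

$$\big(E|X-\mu|\big)^2>\operatorname{tr}P-2\operatorname{tr}(P^2)/\operatorname{tr}P.\tag{7}$$

For isotropic $X$, (7) reads $\operatorname{Var}|X|<2$.

The fourth lemma shows that an admissible filter is asymptotically no more concentrated than a Gaussian whose covariance lies in

$$\mathcal G=\left\{\Lambda\succeq0:\ \operatorname{tr}(A\Lambda A^\top)\ge\big(E|A(x_T-\mu)|\big)^2\ \text{for all }A\in\mathbb R^{n\times n}\right\}.$$

When $\pi$ has a density, taking $A$ of rank one shows that every $\Lambda\in\mathcal G$ is positive definite.

**Lemma 4:** Let $\pi$ have a density and a finite mean, and let the filter be admissible. If $\psi\ge0$ is bounded, upper semicontinuous and compactly supported, then

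$$\limsup_{m\to\infty}E\psi(e_m)\le\sup_{\Lambda\in\mathcal G}\ \sup_{y\in\mathbb R^n}E\psi(y+\Lambda^{1/2}G).$$

*1) Confidence Regions:* Let $\Lambda\in\mathcal G$. Taking $A=\Lambda^{-1/2}$ in (6) gives

$$n=\operatorname{tr}(A\Lambda A^\top)\ge n\,(c_n\det P/\det\Lambda)^{1/n}.$$

Thus $\det\Lambda\ge c_n\det P$, and the set $\Lambda^{-1/2}(K-y)$ has volume at most $\operatorname{vol}K/\sqrt{c_n\det P}$.

Among sets of a given volume, the centered ball has the largest standard Gaussian measure. By Lemma 4 with $\psi=\mathbf 1_K$, the centered ball of volume $\operatorname{vol}K/\sqrt{c_n\det P}$ therefore has measure at least $\beta$. The centered ball of measure exactly $\beta$ has volume $\operatorname{vol}\mathcal E_\beta/\sqrt{\det P}$. Comparing the two volumes proves (i).

*2) Total Error:* Given the data, the state is independent of the simulation. Hence (1) gives

$$m\left(E|\hat x_T-x_T|^2-\operatorname{tr}P\right)=E|e_m|^2.$$

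Let $b=E|x_T-\mu|$, and let $Q=|y+\Lambda^{1/2}G|^2$ with $\Lambda\in\mathcal G$. Then $EQ\ge b^2$. Gaussian fourth moments and Minkowski's inequality give $EQ^2\le3(EQ)^2$. With $Q'=b^2Q/EQ\le Q$ and any $L>0$,

$$E\min(Q,L)\ge E\left[Q'-Q'^2/L\right]\ge b^2-3b^4/L.$$

Apply Lemma 4 to $\psi(v)=(L-|v|^2)_+$ and let $L\to\infty$. This gives $\liminf_mE|e_m|^2\ge b^2$, and (7) proves (ii).

*3) Limiting Covariance:* Let $\Sigma'\succ\Sigma$. The interior of $K=\{v:v^\top\Sigma'^{-1}v\le\chi^2_{n,\beta}\}$ has $N(0,\Sigma)$-measure at least $\beta$. By the portmanteau theorem and (i), $\det\Sigma'\ge c_n\det P$. Letting $\Sigma'\downarrow\Sigma$ proves the determinant bound.

Next let $R$ be an $r\times n$ matrix of rank $r$. The pairs $(RX_i,W_i)$ form an admissible filter for the law of $Rx_T$, which is log-concave. Therefore

$$\det(R\Sigma R^\top)\ge c_r\det(RPR^\top).$$

Take the rows of $R$ to be $u_j^\top P^{-1/2}$, for $r$ orthonormal eigenvectors $u_j$ of $P^{-1/2}\Sigma P^{-1/2}$. This proves the claim about products. Applying it to the eigenvalues below one, if there are any, gives

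$$\sum_j(1-\sigma_j)_+\le\sum_{j:\sigma_j<1}\log(1/\sigma_j)<2.\qquad\blacksquare$$

## IV. EXAMPLES

The first example proves Theorem 2. The second shows that the constant $e^{-2}$ is also sharp within the stochastic volatility family of [1].

### A. Linear and Non-Gaussian

Consider

$$x_{k+1}=w_k,\qquad z_k=x_k-v_k,$$

where all coordinates of $x_1$ and of the noises are independent standard exponential variables. Given the data, coordinate $j$ of $x_T$ has density proportional to

$$e^{-2x}\,\mathbf 1\{x>\max(z_{T,j},0)\},$$

and the coordinates are independent. Thus $\pi$ is log-concave and $P=I/4$ for every observation record. The coordinates of $Y=2(x_T-\mu)$ are centered standard exponential variables, so $\kappa=9$.

Use the estimator of Sec. III.B. By (4) and (7), $v_n\to2$. By (3) and Theorem 1,

$$e^{-2}<\det\Sigma/\det P\le e^{-v_n}\longrightarrow e^{-2}.$$

The level-$\beta$ ellipsoid of $N(0,\Sigma)$ has volume $(\det\Sigma/\det P)^{1/2}\operatorname{vol}\mathcal E_\beta$, so $e^{-1}$ is sharp in (i). The limit in (ii) equals

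$$b^2=\operatorname{tr}P-v_n\operatorname{tr}(P^2)/\operatorname{tr}P,$$

and (3) gives $\sum_j(1-\sigma_j)_+\ge v_n$. Hence both occurrences of the constant $2$ are sharp. This proves Theorem 2. $\blacksquare$

### B. Nonlinear and Gaussian

Take the stochastic volatility model with zero autoregression coefficient. The coordinates of $x_k$ are independent $N(\nu,s^2)$ variables, and $z_{k,j}=e^{x_{k,j}/2}v_{k,j}$ with standard normal noise. For $a\in(0,1]$, choose

$$s=a^{-2},\qquad\nu=s^2(1/2-a),\qquad z_T=(1,\dots,1).$$

Under the posterior, the coordinates of $ax_T$ are i.i.d. with density proportional to

$$\exp\left(-\tfrac12a^2y^2-y-\tfrac12e^{-y/a}\right).$$

This function is at most $e^{-y}$ for $y>0$ and at most $\exp(|y|-e^{|y|}/2)$ for $y<0$. As $a\to0$ it converges almost everywhere to $e^{-y}\mathbf 1\{y>0\}$. By dominated convergence, $\kappa\to9$. By (3) and (4), taking $a$ small and then $n$ large brings $\det\Sigma/\det P$ arbitrarily close to $e^{-2}$.

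## V. CONCLUSIONS AND DISCUSSION

For log-concave posteriors and multinomial resampling, the second term of (1) bounds the first from below. However the proposals are chosen, the asymptotic confidence volume improves on exact posterior sampling by a factor less than $e$.

Log-concavity cannot simply be dropped. Take independent states, uninformative measurements and

$$\pi=(1-\epsilon)N(0,\epsilon I)+\epsilon N(0,\epsilon^{-1}I).$$

Then $P\succeq I$ and $b\le2\sqrt{n\epsilon}$, so (2) gives $\det\Sigma/\det P\le(4\epsilon)^n$.

The result has three further limits. Condition (A1) excludes stratified resampling and quasi-Monte Carlo methods. Our extremal models have no memory, and in a given model with memory the best attainable covariance may be much larger than the bound. Finally, we do not claim that $c_n$ is optimal for a fixed $n$.

## APPENDIX

### A. Lemma 1

We add auxiliary coordinates that turn the linear term into a quadratic one. Lifting to a higher dimension is a standard device in convex geometry; compare the cone construction in [11, Lemma 4.2].

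Choose $t>0$ with $4t^2>\frac12v^\top\Theta^{-1}v$, and put $u=v/(2t)$. Then $u^\top(2\Theta)^{-1}u<1$, so $uu^\top\preceq2\theta\,\Theta$ for some $\theta\in(0,1)$. For an integer $d$, let

$$r(y)=1+u^\top y/\sqrt d.$$

For large $d$ we have $r>0$ and $r^2\ge\theta$ on the support of $Y$.

Let $U$ be independent of $Y$ and uniform on an isotropic regular simplex $\Delta\subset\mathbb R^d$. By the equality case of [11, Corollary 1.3],

$$\frac{\operatorname{Var}|U|^2}{d}=\frac{4(d+1)^2}{(d+3)(d+4)}\longrightarrow4.\tag{8}$$

The vector $(Y,r(Y)U)$ has density proportional to

$$\exp\{-V(y)-y^\top\Theta y-d\log r(y)\}\,\mathbf 1\{w\in r(y)\Delta\}.$$

Its support is convex because $r$ is affine and positive. The Hessian of $y^\top\Theta y+d\log r(y)$ is $2\Theta-uu^\top/r^2\succeq0$. Hence this vector is log-concave. It is centered, and its covariance is block diagonal with blocks $C$ and $(Er^2)I_d$.

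Apply (5) to the quadratic form $Q=Y^\top MY+t\,|r(Y)U|^2/\sqrt d$. We obtain

$$\operatorname{Var}Q\le8\operatorname{tr}(MCMC)+8t^2(Er^2)^2.$$

Conditioning on $Y$ gives

$$\operatorname{Var}Q=\operatorname{Var}\left(Y^\top MY+t\sqrt d\,r^2\right)+t^2(Er^4)\frac{\operatorname{Var}|U|^2}{d}.$$

Here $t\sqrt d\,r^2=t\sqrt d+v^\top Y+t(u^\top Y)^2/\sqrt d$. Since $Y$ is bounded, we may let $d\to\infty$ and use (8) to get

$$\operatorname{Var}(Y^\top MY+v^\top Y)+4t^2\le8\operatorname{tr}(MCMC)+8t^2.$$

Letting $4t^2$ decrease to $\frac12v^\top\Theta^{-1}v$ completes the proof. $\blacksquare$

### B. Lemma 2

Multiply the density by $e^{-\delta|x|^2}\mathbf 1\{|x|\le1/\delta\}$ and normalize. Both sides of the claim converge to their original values as $\delta\to0$, so it suffices to treat such laws. After an affine change of variables, we may assume that $X$ is isotropic, that $|X|\le R$ with $R\ge1$, and that its density is $e^{-V(x)-\delta|x|^2}$ with $V$ convex and $\delta>0$.

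Fix $\rho\in(0,1)$ and $\epsilon\in(0,1/8)$, and put $\epsilon'=1/8-\epsilon$. On the connected open set $\mathcal D=\{(\Theta,c):\Theta\succ0,\ c\in\mathbb R^n\}$, define the smooth functions

$$F(\Theta,c)=\log E\,e^{-(X-c)^\top\Theta(X-c)},$$

$$H(\Theta,c)=F(\Theta,c)+\epsilon'\log\det(I+8\rho\Theta)+\epsilon\log\det\Theta.$$

We show that $H\le0$ on $\mathcal D$ for all small $\epsilon$. Letting $\epsilon\downarrow0$ and then $\rho\uparrow1$ proves the lemma for $\Theta\succ0$. Singular $\Theta$ follow by continuity.

*Step 1: The superlevel sets of $H$ are compact.* The density of $X$ is at most a constant times $e^{-|x|^2}$. Gaussian integration then gives $F\le C_0-\frac12\log\det(I+\Theta)$. In terms of the eigenvalues $\theta_j$ of $\Theta$,

$$H\le C_0+\sum_j\left[-\tfrac12\log(1+\theta_j)+\epsilon'\log(1+8\rho\theta_j)+\epsilon\log\theta_j\right].$$

Each summand is bounded above and tends to $-\infty$ at both $0$ and $\infty$. On a superlevel set, the eigenvalues therefore lie in a compact subinterval of $(0,\infty)$. The bound $F\le-(\min_j\theta_j)(|c|-R)_+^2$ then confines $c$.

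*Step 2: Every critical point is a nondegenerate local maximum.* At a point $(\Theta,c)$, let $\tilde E$ and $\widetilde{\operatorname{Var}}$ refer to the law of $X$ tilted by $e^{-(x-c)^\top\Theta(x-c)}$, and put $Y=X-c$. The derivatives of $F$ along the direction $(M,h)$ are

$$F'=-\tilde E\left[Y^\top MY-2h^\top\Theta Y\right],$$

$$F''=\widetilde{\operatorname{Var}}\left(Y^\top MY-2h^\top\Theta Y\right)-2h^\top\Theta h+4h^\top M\tilde EY.$$

Set $A=(\Theta+I/(8\rho))^{-1}$ and $B=\Theta^{-1}$. At a critical point of $H$,

$$\tilde EY=0,\qquad C:=\tilde E[YY^\top]=\epsilon'A+\epsilon B.$$

Lemma 1 applies to the tilted law of $Y$, with $\Theta+\delta I$ in place of $\Theta$ and with $v=-2\Theta h$. Writing $J(S)=\operatorname{tr}(MSMS)$, we obtain

$$H''\le8J(C)-\epsilon'J(A)-\epsilon J(B)-2\delta\,h^\top\Theta(\Theta+\delta I)^{-1}h.$$

Because $J$ is a quadratic form and $\epsilon+\epsilon'=1/8$,

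$$8J(\epsilon'A+\epsilon B)-\epsilon'J(A)-\epsilon J(B)=-8\epsilon\epsilon'J(B-A).$$

Now $B-A\succ0$, so $J(B-A)$ is the squared Frobenius norm of $(B-A)^{1/2}M(B-A)^{1/2}$. It is positive unless $M=0$. Hence $H''<0$ whenever $(M,h)\ne0$.

*Step 3: There is exactly one critical point.* Consider the flow of $\nabla H$. By Step 1, each forward trajectory stays in a compact subset of $\mathcal D$. Along it $\int_0^\infty|\nabla H|^2dt<\infty$, so it has a limit point that is critical. By Step 2, each critical point is asymptotically stable. The trajectory therefore converges to that point, and each basin of attraction is open.

The basins partition the connected set $\mathcal D$, so there is only one. Its critical point must be the global maximum, which exists by Step 1.

*Step 4: The critical value is at most zero.* For fixed $\Theta$, the maximum of $F$ over $c$ is attained at a point with $c=\tilde EX$, and so with $|c|\le R$. For such $c$, the variable $Q=(X-c)^\top\Theta(X-c)$ satisfies $EQ\ge\operatorname{tr}\Theta$ and $0\le Q\le4R^2\operatorname{tr}\Theta$. Since $\log Ee^{-Q}\le-EQ+EQ^2/2$,

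$$\sup_cF(\Theta,c)\le-\operatorname{tr}\Theta+8R^4(\operatorname{tr}\Theta)^2.$$

Put $\tau=(1-\rho)/(16R^4)<1$. If $\operatorname{tr}\Theta\le\tau$, then $\log\det\Theta\le0$. Also $\epsilon'\log\det(I+8\rho\Theta)\le\rho\operatorname{tr}\Theta$. Therefore

$$H(\Theta,c)\le-\tfrac12(1-\rho)\operatorname{tr}\Theta\qquad\text{whenever }\operatorname{tr}\Theta\le\tau.\tag{9}$$

Let $\theta=(1-\rho)\tau/(4n)$. By Jensen's inequality,

$$H(\theta I,0)\ge-n\theta+\epsilon n\log\theta>-\tfrac12(1-\rho)\tau$$

for all small $\epsilon$. The maximum of $H$ over $\{\operatorname{tr}\Theta\le\tau\}$ exists by Step 1. By the last display and (9), it is not attained where $\operatorname{tr}\Theta=\tau$. It is thus attained at a critical point, where $H\le0$ by (9). Step 3 now gives $H\le0$ everywhere. $\blacksquare$

### C. Lemma 3

The recursion for the gamma function gives

$$\frac{g(a+1)}{g(a)}=1+\frac1{4a(a+1)}<\exp\left(\frac1{4a}-\frac1{4(a+1)}\right).$$

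Thus $g(a+k)e^{1/(4(a+k))}$ is strictly decreasing in the integer $k$. Its limit is $1$ by Stirling's formula. Hence

$$g(a)>e^{-1/(4a)}\qquad(a>0),\tag{10}$$

and in particular $c_n>e^{-2}$.

Let $Q=|A(X-\mu)|^2$, and let $b_1,\dots,b_n$ be the eigenvalues of $APA^\top$. Lemma 2 gives

$$Ee^{-\lambda Q}\le\prod_j(1+8\lambda b_j)^{-1/8}\qquad(\lambda>0).\tag{11}$$

Suppose that the right side is at most $(1+\lambda s/a)^{-a}$ for all $\lambda>0$. This is the Laplace transform of a gamma variable $\xi$ with shape $a$ and mean $s$. Since $\sqrt x$ is a positive constant times $\int_0^\infty(1-e^{-\lambda x})\lambda^{-3/2}d\lambda$, it follows that

$$(E\sqrt Q)^2\ge(E\sqrt\xi)^2=s\,g(a).\tag{12}$$

The function $x\mapsto\log(1+8\lambda e^x)$ is convex. So the right side of (11) is at most $(1+8\lambda\bar b)^{-n/8}$, where $\bar b$ is the geometric mean of the $b_j$. Taking $a=n/8$ and $s=n\bar b$ in (12) proves (6).

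For (7), take $A=I$, $s=\operatorname{tr}P$ and $b_*=\operatorname{tr}(P^2)/s$. The function

$$b\mapsto\frac{\log(1+8\lambda b)}b=\int_0^{8\lambda}\frac{du}{1+ub}$$

is convex. Jensen's inequality with weights $b_j/s$ gives

$$\sum_j\log(1+8\lambda b_j)\ge\frac s{b_*}\log(1+8\lambda b_*).$$

So (12) holds with $a=s/(8b_*)$. By (10), $(E\sqrt Q)^2>se^{-2b_*/s}\ge s-2b_*$. $\blacksquare$

### D. Lemma 4

We use Esseen's concentration inequality [16]. There is an absolute constant $C_E$ such that i.i.d. real variables $\xi_i$ satisfy

$$\sup_y\Pr\Big(y\le\sum_{i=1}^m\xi_i\le y+1\Big)\le C_E\Big(m\,E\min\{(\xi_1-\xi_2)^2,1\}\Big)^{-1/2}.\tag{13}$$

*Step 1: Removing the conditioning.* Realize the filters for all $m$ on one probability space, and pass to a subsequence that attains the limsup. Consider the countable family consisting of the constant $1$, the coordinates of $x-\mu$, and the functions $|A(x-\mu)|$ with $A$ rational. For each $\varphi$ in this family, (A2) gives

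$$E\Big[\min\Big\{1,\Big|m^{-1}\sum_iW_i\varphi(X_i)-\pi(\varphi)\Big|\Big\}\,\Big|\,\mathcal F_m\Big]\to0\quad\text{in }L^1.$$

Along a further subsequence, this convergence holds almost surely for the whole family. For almost every outcome, the conditional laws then form a triangular array with i.i.d. rows that satisfies (A2) for this family. By the reverse Fatou lemma, it suffices to prove the bound for such an array.

We again pass to a subsequence attaining the limsup, which we may assume is positive.

*Step 2: A truncated second moment is bounded.* Put

$$\eta_i=W_i(X_i-\mu),\qquad S_m=m^{-1/2}\sum_i\eta_i,\qquad\bar W=m^{-1}\sum_iW_i.$$

Then $S_m=\bar We_m$ and $\bar W\xrightarrow{p}1$. Since $\psi$ is bounded with compact support, $S_m$ lies in a fixed ball with probability bounded away from zero. Applying (13) to each coordinate gives

$$E\min\{|\eta_1-\eta_2|^2,m\}\le C_1.$$

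Also $m^{-1}\sum_i|\eta_i|\xrightarrow{p}b=E|x_T-\mu|$. With $L_0=3b+1$, this forces $\Pr(|\eta_2|\le L_0)\ge1/2$ for large $m$. Otherwise, along a subsequence, the average would exceed $0.4L_0>b$ with probability tending to one.

On the event $\{|\eta_2|\le L_0\}$,

$$\min\{|\eta_1|^2,m\}\le2\min\{|\eta_1-\eta_2|^2,m\}+2L_0^2.$$

By independence,

$$E\min\{|\eta_1|^2,m\}\le C_2.\tag{14}$$

*Step 3: No first moment is lost in the limit.* Let $\tilde\eta_i=\eta_i\mathbf 1\{|\eta_i|\le\sqrt m\}$. By (14), the event that $\tilde\eta_i=\eta_i$ for all $i$ has probability at least $(1-C_2/m)^m$, which stays bounded away from zero.

Let $f(v)$ be a coordinate of $v$, or $|Av|$ with $A$ rational. By positive homogeneity and (A2),

$$m^{-1}\sum_if(\eta_i)\xrightarrow{p}Ef(x_T-\mu).$$

By (14) and Chebyshev's inequality,

$$m^{-1}\sum_if(\tilde\eta_i)-Ef(\tilde\eta_1)\xrightarrow{p}0.$$

The two averages agree with probability bounded away from zero. Therefore $Ef(\tilde\eta_1)\to Ef(x_T-\mu)$.

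The variables $\tilde\eta_1$ are bounded in $L^2$. Along a subsequence, both $\tilde\eta_1$ and $\eta_1$ converge in distribution to a square-integrable vector $\zeta$. Uniform integrability gives

$$E\zeta=0,\qquad E|A\zeta|=E|A(x_T-\mu)|,$$

first for rational $A$ and then for all $A$. By Cauchy–Schwarz, $\Lambda=E[\zeta\zeta^\top]$ belongs to $\mathcal G$.

*Step 4: The bounded terms supply a Gaussian factor.* Choose $L$ with $\Pr(|\zeta|=L)=0$ and $p_L=\Pr(|\zeta|\le L)>0$. Let $\mathcal I=\{i:|\eta_i|\le L\}$, and condition on $\mathcal I$ and on $(\eta_i)_{i\notin\mathcal I}$. The remaining $\eta_i$ are then i.i.d. and bounded by $L$. Their law converges to that of $\zeta$ given $|\zeta|\le L$, and $|\mathcal I|/m\xrightarrow{p}p_L$.

By the Lindeberg theorem, the conditional law of $S_m$, centered at its conditional mean, converges in probability to $N(0,\Lambda_L)$ in the bounded Lipschitz metric. Here

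$$\Lambda_L=p_L\operatorname{Cov}\big(\zeta\,\big|\,|\zeta|\le L\big)\longrightarrow\Lambda\qquad(L\to\infty).$$

For every bounded Lipschitz $\chi$, letting $m\to\infty$ and then $L\to\infty$ gives

$$\limsup_mE\chi(S_m)\le\sup_yE\chi(y+\Lambda^{1/2}G).$$

If $\chi$ also has compact support, then $\sup_x|\chi(x/w)-\chi(x)|\to0$ as $w\to1$. We may then replace $S_m$ by $e_m$.

Finally, take $\chi_j(x)=\sup_u\{\psi(u)-j|x-u|\}$. These functions are Lipschitz and compactly supported, and they decrease to $\psi$. Thus $\int(\chi_j-\psi)\,dx\to0$. The density of $N(0,\Lambda)$ is bounded, so

$$E\chi_j(y+\Lambda^{1/2}G)\to E\psi(y+\Lambda^{1/2}G)$$

uniformly in $y$. This proves the lemma. $\blacksquare$

### E. Proposition 1

Given the weighted sample at time $k-1$, the extended paths are i.i.d. This gives (A1). For (A2), we show by induction on $k$ that every $\pi_k$-integrable $\varphi\ge0$ satisfies

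$$m^{-1}\sum_i(\alpha_k\varphi)(\tilde x^i_{1:k})\xrightarrow{p}\frac{Z_k}{Z_{k-1}}\,\pi_k(\varphi).\tag{15}$$

Put $f=\alpha_k\varphi$ and $q_kf(x_{1:k-1})=\int f(x_{1:k})\,q_k(x_k\mid x_{1:k-1})\,dx_k$. The right side of (15) equals $\pi_{k-1}(q_kf)$.

By the induction hypothesis, the weights at time $k-1$ are not all zero with probability tending to one. On that event, the conditional mean of $f(\tilde x^i_{1:k})$ is the weighted average of $q_kf$ over the previous sample. This average converges in probability to $\pi_{k-1}(q_kf)$, again by the induction hypothesis. For $k=1$ the mean is exact.

The same holds with $\min(f,L)$ or $(f-L)_+$ in place of $f$. Chebyshev's inequality controls the average of $\min(f,L)$. The conditional Markov inequality controls the average of $(f-L)_+$, whose limiting mean tends to zero as $L\to\infty$. This proves (15). Taking $k=T$ and splitting $\varphi$ into positive and negative parts gives (A2). $\blacksquare$
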